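# Short Convergence Proofs for the Projected Landweber Iteration under Homogeneous Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reprove the convergence theorem of Daubechies, Teschke and Vese for Landweber iteration with the shrinkage $Id-P_{\alpha C}$. The operator has norm at most one, and $C$ is a closed symmetric convex set containing a ball in a closed subspace of finite codimension. Their criterion for norm convergence follows from one substitution in the inequality that characterizes a convex projection, and its orthogonality hypothesis is not needed. Weak convergence follows from a known descent inequality, with no prior proof that a minimizer exists. We also obtain norm convergence for the total variation of real periodic functions of two variables, a case their criterion left open.

**Keywords.** Linear inverse problems, projected Landweber iteration, norm convergence, total variation

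## 1 Scope of the Problem

Suppose that an object $f$ is to be recovered from noisy data $g=Tf+e$, where $T$ is a bounded linear operator on a Hilbert space $\mathcal H$. If $T$ has no bounded inverse, a least squares fit is unstable, and one adds a penalty. In [DTV07] the penalty is the support function of a convex set $C$:

$$\mathcal F(f)=\|g-Tf\|^2+2\alpha J(f),\qquad J(f)=\sup_{h\in C}\langle f,h\rangle. \tag{1.1}$$

Extending [DDD04], that paper minimizes (1.1) by the iteration

$$f_{n+1}=\mathbf Tf_n,\qquad \mathbf Tf:=(Id-P_{\alpha C})\big(f+T^*(g-Tf)\big), \tag{1.2}$$

where $P_K$ is the nearest point projection onto $K$. Under the assumptions recalled in Section 2.1, its convergence theorem has two parts. The iterates converge weakly to a fixed point $\bar f$ [DTV07, Proposition 3.2]. They converge in norm if the errors $u_n=f_n-\bar f$ satisfy $\gamma_nu_n\in C$ with $\gamma_n\to\infty$, together with two orthogonality relations [DTV07, Theorem 3.3]. We prove both parts.

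The second part is the one particular to [DTV07], and we know of no proof of it other than the original. That proof estimates the distance to an auxiliary convex combination, squares the estimate, and uses orthogonality to isolate $\|u_n\|^2$. Applying it to the iterates requires two further lemmas from [DDD04]. We replace the estimates by the single inequality (3.1). For the iterates themselves, the one line (3.2) is enough, and it gives a rate. Other criteria for norm convergence can be found in [CW05, BL08].

The first part is also an instance of forward–backward splitting [CW05]. The shortest proof known to us combines an inequality of Beck and Teboulle [BT09] with Opial's comparison of two cluster points [Opi67]; see [BM26] for a recent account of both tools. It presupposes a minimizer, whose existence in our setting is a separate theorem. We keep those two tools and do not claim to shorten them. What we remove is the separate existence proof: the iterates are bounded by the uniform boundedness principle, and their limit is then a minimizer.

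Section 2 fixes the assumptions and derives the two inequalities we need. Section 3 proves the convergence theorem, using no outside result beyond basic Hilbert space theory. Section 4, which is not needed for that proof, treats the total variation.

## 2 Penalization by a support function

### 2.1 Preliminaries

We take $\mathcal H$ real; in a complex space, use the real part of the inner product. Let $g,f_0\in\mathcal H$, $\alpha>0$ and $\|T\|\le1$. As in [DTV07], where $\|T\|<1$, we assume:

**(A)** The set $C$ is closed and convex, $C=-C$, and $C\supset\{h\in V^\perp:\|h\|<r\}$ for some $r>0$ and some finite-dimensional subspace $V$.

Then $J:\mathcal H\to[0,\infty]$ is even and subadditive, and

$$|\langle f,h\rangle|\le J(f)\qquad\text{for } f\in\mathcal H,\ h\in C. \tag{2.1}$$

As a supremum of continuous linear functionals, $J$ is weakly lower semicontinuous. Hence so is $\mathcal F$.

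**Example 1.** Let $\{\phi_\lambda\}$ be an orthonormal basis and $\inf_\lambda w_\lambda>0$. The set $C=\{h:|\langle h,\phi_\lambda\rangle|\le w_\lambda\ \forall\lambda\}$ satisfies (A) with $V=\{0\}$. Here (1.2) is the iterative soft thresholding of [DDD04].

**Example 2.** Let $\mathcal H$ be the real $L_2$ space of the torus $\mathbb R^2/\mathbb Z^2$. Let $C$ be the closure of the set of all $\operatorname{div}\xi$, where $\xi$ is a smooth periodic field with $|\xi|\le1$. Then $J$ is the total variation. We verify (A) in Section 4.

### 2.2 Two inequalities

The first is the classical property of convex projections.

**Lemma 2.1** *Let $K$ be nonempty, closed and convex, and let $p=P_Ky$. Then*

$$\langle y-p,k\rangle\le\langle y-p,p\rangle\qquad\text{for all }k\in K. \tag{2.2}$$

*Proof.* On $[0,1]$, the function $t\mapsto\|y-p-t(k-p)\|^2$ is smallest at $0$. Its derivative there, $-2\langle y-p,k-p\rangle$, is therefore nonnegative. ■

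The second goes back to [BT09], and appears in this form in [BD20, Lemma 3.5]. We obtain it by completing the square in the surrogate functional of [DDD04], with the penalty replaced by a linear term.

**Lemma 2.2** *For all $f,z\in\mathcal H$ we have $\mathcal F(\mathbf Tf)<\infty$ and*

$$\mathcal F(\mathbf Tf)+\|z-\mathbf Tf\|^2\le\mathcal F(z)+\|z-f\|^2. \tag{2.3}$$

*Proof.* Put $y=f+T^*(g-Tf)$, $p=P_{\alpha C}y$ and $x=y-p=\mathbf Tf$. Then $\langle z,p\rangle\le\alpha J(z)$, and by (2.2) equality holds at $z=x$. In particular $J(x)<\infty$. Expanding gives

$$Q(z):=\|g-Tz\|^2+2\langle z,p\rangle+\|z-f\|^2-\|T(z-f)\|^2=\|z\|^2-2\langle z,x\rangle+\text{const}.$$

Hence

$$\mathcal F(z)+\|z-f\|^2\ \ge\ Q(z)\ =\ Q(x)+\|z-x\|^2\ \ge\ \mathcal F(x)+\|z-x\|^2,$$

where the last step uses $\|T\|\le1$. ■

## 3 Convergence of the iteration

### 3.1 Weak convergence

**Proposition 3.1** *Under the assumptions of Section 2.1, the iterates (1.2) converge weakly to a minimizer $\bar f$ of $\mathcal F$. Moreover, $\mathbf T\bar f=\bar f$, and $\mathcal F(f_n)$ decreases to $\mathcal F(\bar f)$.*

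*Proof.* *The values.* By (2.3) with $f=z=f_n$, the values $\mathcal F(f_n)$ decrease to some $\mu\ge0$. Summing (2.3) over $f=f_0,\dots,f_{N-1}$ gives $N(\mu-\mathcal F(z))\le\|z-f_0\|^2$ for all $N$ and all $z$ with $\mathcal F(z)<\infty$. Thus $\mu=\inf\mathcal F$.

*Boundedness.* Let $W$ be the linear span of $C\cup\operatorname{ran}T^*$. It contains $V^\perp$, so $W=V^\perp\oplus(W\cap V)$ is closed. By (1.2), $f_n-f_0\in W$. For $n\ge1$, both $J(f_n)$ and $\|Tf_n\|$ are bounded, since $\mathcal F(f_n)\le\mathcal F(f_1)$. So $\langle f_n-f_0,w\rangle$ is bounded for each $w\in C$, by (2.1), and for each $w\in\operatorname{ran}T^*$, hence for each $w\in W$. The uniform boundedness principle in $W$ shows that $(f_n)$ is bounded.

*The limit.* Every weak cluster point $z$ has $\mathcal F(z)\le\mu$ and is thus a minimizer. By (2.3), $\|f_n-z\|$ then decreases. For two cluster points $z,z'$, it follows that

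$$2\langle f_n,z-z'\rangle=\|f_n-z'\|^2-\|f_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Its limit equals both $2\langle z,z-z'\rangle$ and $2\langle z',z-z'\rangle$, so $z=z'$. The bounded sequence $(f_n)$ therefore converges weakly to a minimizer $\bar f$. Finally, (2.3) with $f=z=\bar f$ gives $\mathbf T\bar f=\bar f$. ■

**Remark** The first and third steps are standard. For their use when a minimizer is not known to exist, compare [BN16, Theorem 4.2].

### 3.2 Norm convergence

The following is [DTV07, Theorem 3.3] without the assumption that $u_n$ is orthogonal to $v$ and $P_Cv$. It concerns arbitrary sequences and does not use (A).

**Theorem 3.1** *Let $C\subset\mathcal H$ be closed and convex, $\alpha>0$ and $v\in\mathcal H$. Suppose that $u_n\to0$ weakly, that $\|P_{\alpha C}(v+u_n)-P_{\alpha C}(v)\|\to0$, and that $\gamma_nu_n\in C$ for some $\gamma_n\to\infty$. Then $\|u_n\|\to0$.*

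*Proof.* Put $p_n=P_{\alpha C}(v+u_n)$, and let $n$ be so large that $\gamma_n>0$. Inequality (2.2) with $y=v+u_n$ and $k=\alpha\gamma_nu_n$ reads

$$\|u_n\|^2\le\langle p_n-v,u_n\rangle+\frac{\langle v+u_n-p_n,\,p_n\rangle}{\alpha\gamma_n}. \tag{3.1}$$

The first term on the right tends to $0$, because $p_n-v$ converges in norm and $u_n\to0$ weakly. The second tends to $0$ because its numerator is bounded. ■

For the iterates, one need not even verify the hypothesis on the projections.

**Corollary 3.1** *In the setting of Proposition 3.1, let $u_n=f_n-\bar f$. If $n\ge1$, $\gamma_n>0$ and $\gamma_nu_n\in C$, then*

$$\|f_n-\bar f\|^2\le\frac{\mathcal F(f_1)}{\alpha\gamma_n}.$$

*In particular, $f_n\to\bar f$ in norm if $\gamma_nu_n\in C$ for some $\gamma_n\to\infty$.*

*Proof.* By (2.1), and since $2\alpha J\le\mathcal F$,

$$\gamma_n\|u_n\|^2=\langle f_n,\gamma_nu_n\rangle-\langle\bar f,\gamma_nu_n\rangle\le J(f_n)+J(\bar f)\le\mathcal F(f_1)/\alpha. \tag{3.2}$$

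■

This completes the proof of the convergence theorem of [DTV07].

## 4 Norm convergence for BV restoration

It is observed in [DTV07] that the criterion given there does not reach Example 2. The convergence of the values $\mathcal F(f_n)$ settles this case. The reason is that $L_1$ convergence together with convergence of the total variation implies $L_2$ convergence in two dimensions. Rindler and Shaw [RS15] prove this fact for vector-valued functions on Lipschitz domains by concentration compactness. For scalar functions, the familiar device of truncation suffices.

Write $m(f)$ for the mean of $f$. We use three classical properties of the total variation [AFP00, Chapter 3], in their periodic form.

- **(a)** Sobolev–Poincaré inequality: $\|f-m(f)\|\le cJ(f)$ for some constant $c>0$.
- **(b)** Compactness: a sequence that is bounded in $L_1$ and on which $J$ is bounded has a subsequence converging in $L_1$.
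- **(c)** Coarea formula: $J(f)=\int_{\mathbb R}J(\chi_{\{f>t\}})\,dt$.

If $m(h)=0$ and $\|h\|\le1/c$, then (a) gives $\langle f,h\rangle\le J(f)$ for all $f$, so $h\in C$ by separation. Thus (A) holds, with $V$ the constant functions.

**Theorem 4.1** *Let $\mathcal H$ and $C$ be as in Example 2, with $\|T\|\le1$ and $\alpha>0$. For all $g,f_0\in\mathcal H$, the iterates (1.2) converge in $L_2$ norm to a minimizer of $\mathcal F$.*

*Proof.* By Proposition 3.1, $f_n\to\bar f$ weakly and $\mathcal F(f_n)\to\mathcal F(\bar f)$. The discrepancy term is weakly lower semicontinuous, so $\limsup J(f_n)\le J(\bar f)<\infty$. By (b), $f_n\to\bar f$ in $L_1$.

Fix $M>0$, and put $\tau f=\max(-M,\min(f,M))$ and $\rho f=f-\tau f$. Then $\tau f_n\to\tau\bar f$ in $L_1$, and also in $L_2$ because these functions are bounded by $M$. Moreover $m(\rho f_n-\rho\bar f)\to0$. By (c),

$$J(f)=J(\tau f)+J(\rho f),\qquad J(\rho f)=\int_{|t|>M}J(\chi_{\{f>t\}})\,dt.$$

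Lower semicontinuity of $J$ now yields

$$\limsup_n J(\rho f_n)\le J(\bar f)-J(\tau\bar f)=J(\rho\bar f).$$

Applying (a) to $\rho f_n-\rho\bar f$, we obtain

$$\limsup_n\|f_n-\bar f\|=\limsup_n\|\rho f_n-\rho\bar f\|\le2c\,J(\rho\bar f).$$

The right side is the tail of a convergent integral, so it tends to $0$ as $M\to\infty$. ■

## 5 Conclusion

Both parts of the convergence theorem of [DTV07] come from the projection inequality (2.2). Tested at $\alpha\gamma_nu_n$, it is the norm convergence criterion. Inserted into the surrogate functional, it gives (2.3) and, under (A), weak convergence. The argument needs no minimax theorem, fixed point theorem, preliminary existence proof or orthogonality assumption. For the periodic total variation in two dimensions, norm convergence holds with no condition on the errors.
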